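# Sharp rate exponents for minimum-distance deconvolution on a cube: the gain from projection, and the exceptional role of least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-variate distribution function can be recovered from noisy data by projecting an integrated deconvolution kernel estimator onto the set of distribution functions in $L^q$, $1\le q<\infty$. We determine the maximal $L^1$-risk of this estimator up to logarithmic factors, when the signal, the projection and the loss live on the unit cube. The noise has independent coordinates, with positive densities and regular characteristic functions of decay orders $\beta_j\ge2$. The bandwidths are powers of $n$, with $nh_1\cdots h_d\to\infty$ if $q=2$ and $n(h_1\cdots h_d)^2\to\infty$ otherwise. The signal ranges over a Nikol'skii class of smoothness $\alpha$ and integrability index at least $\max(q,2)$ or, for nonnegative kernels, over all laws.

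Scricciolo (2026) gave a rate for $q=1,2$ and stated that it is minimax. We show that it is the best rate of these estimators if and only if $\sum_j(\alpha_j+1)^{-1}\le1$. Otherwise undersmoothing gains a power of $n$. The gain is the same for all $q\ne2$ and strictly larger for $q=2$. For Laplace noise and arbitrary signal laws, the best rates are $n^{-1/(3d+2)}$ without projection, $n^{-1/(2d+3)}$ for $q\ne2$, and $n^{-1/(d+4)}$ for $q=2$.

## 1. Introduction

Consider i.i.d. observations
$$Y_i=X_i+\varepsilon_i\in\mathbb R^d,\qquad i=1,\dots,n,$$
where the noise $\varepsilon_i$ has a known law and is independent of the signal $X_i$. The target is the distribution function $F$ of $X_1$.

Scricciolo (2026), extending a univariate construction of Dedecker, Fischer and Michel (2015), proceeds in two steps. A deconvolution kernel density estimator is integrated, and the result is replaced by a nearest distribution function in $L^1$ or $L^2$. The second step is analysed by the triangle inequality, which shows that it costs at most a factor two. For signal smoothness $\alpha_j$ and noise orders $\beta_j>1/2$, the resulting rate is $n^{-r_2}$, where
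$$r_k:=\Bigl[k+\sum_{j=1}^d\frac{2\beta_j+1-k}{\alpha_j+1}\Bigr]^{-1}.\tag{1}$$
Theorems 4.3 and 4.4 of that paper give this rate, and its Theorem 5.1 states that it is minimax.

We ask how well these estimators can do once the effect of the projection is taken into account. The question requires a bounded window. For $d\ge2$, two distribution functions with different first marginals are at infinite $L^q(\mathbb R^d)$-distance, as one sees by letting $x_2,\dots,x_d\to\infty$ and applying Fatou's lemma. We therefore work on $[0,1]^d$.

Put $S:=\sum_j(\alpha_j+1)^{-1}$. Under the assumptions of Section 2, which include $\beta_j\ge2$, and for the bandwidths of Section 3, we prove the following. All rates hold up to logarithmic factors.

1. *An improvement by undersmoothing.* If $S>1$, then $r_2<r_3<r_4$. With smaller bandwidths, the minimum-$L^1$-distance estimator attains $n^{-r_3}$ and the minimum-$L^2$-distance estimator attains $n^{-r_4}$. Hence $n^{-r_2}$ is not the minimax rate on the cube. This covers the $L^1$-Nikol'skii classes with $d\ge2$ and all $\alpha_j<1$.

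2. *Matching lower bounds.* We find the maximal risk at every admissible bandwidth vector. No such vector improves on the rates in (1.), and none improves on $n^{-r_2}$ when $S\le1$.

3. *A gap between least squares and all other exponents.* Every $q\in[1,\infty)\setminus\{2\}$ gives the same rate as $q=1$. When $S>1$, projecting in $L^2$ is therefore polynomially better than projecting in $L^1$, even though the loss is the $L^1$-distance. The discussion after Theorem 7.2 of Scricciolo (2026) treats this choice as statistically neutral.

Univariate distribution function deconvolution is studied by Dattner, Goldenshluger and Juditsky (2011) and by Dedecker, Fischer and Michel (2015). General results on monotone corrections show that they do no harm, or give conditions under which they are asymptotically negligible (Chernozhukov, Fernández-Val and Galichon, 2009; Westling, van der Laan and Carone, 2020). That a projection can itself regularize a univariate deconvolution problem is known from van Es, Jongbloed and van Zuijlen (1998) and Jongbloed and van der Meulen (2009).

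The closest multivariate result we know is due to Fang, Guntuboyina and Sen (2021). They show that least squares over entirely monotone functions has a cube-root rate, up to logarithms, in lattice regression with independent errors. Our upper bound for $q\ne2$ has the same form and uses the same entropy bound. Baraud (2026) gives heteroscedastic regression examples in which least squares beats least absolute deviations. The cause here is different: a nonlinear function of Gaussian noise can have low-frequency components that the noise itself lacks. This effect is familiar in time series (Breuer and Major, 1983; Dittmann and Granger, 2002). Our lower bound for $q=2$ ends with the empty-box argument of Roth (1954).

Section 2 lists the assumptions and Section 3 defines the estimators. Sections 4 and 5 state the upper and lower bounds. Section 6 optimizes the bandwidths and gives an example. The main proofs are in the Supplement.

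### 1.1. Notation

Let $Q=[0,1]^d$ and $Q_0=[1/4,3/4]^d$, and let $\|\cdot\|_p$ be the norm of $L^p(Q)$. For large $n$, we write

- $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if $x\lesssim y\lesssim x$;
- $x\preceq y$ if $x\le(\log n)^Cy$, and $x\approx y$ if $x\preceq y\preceq x$;
- $x\ll y$ if $x\le n^{-c}y$ for some $c>0$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-m})$ for every $m$. Constants are uniform over the signal class. The Fourier transform of $g$ is $\varphi_g(t)=\int e^{itx}g(x)\,dx$.

## 2. Assumptions on the noise, the kernel and the signal

### 2.1. The noise

**(E1)** The coordinates of $\varepsilon_1$ are independent, with continuous, strictly positive densities.

**(E2)** Their characteristic functions $\varphi_j$ are smooth and have no zeros. There are $\beta_j\ge2$ such that, for $t\in\mathbb R$ and $m\ge1$,
$$|1/\varphi_j(t)|\asymp(1+|t|)^{\beta_j},\qquad |(1/\varphi_j)^{(m)}(t)|\le C_m(1+|t|)^{\beta_j-m}.$$

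The symmetric gamma laws $\varphi_j(t)=(1+t^2)^{-\beta_j/2}$ are examples, with the Laplace law at $\beta_j=2$. By (E2), the noise has bounded densities and moments of all orders.

### 2.2. The kernel

The kernel $K$ is real and even, $\int K=1$, and $\varphi_K$ is smooth and supported in $[-1,1]$. The moments of $K$ of orders $1,\dots,\ell$ vanish, for an integer $\ell>\max_j\alpha_j$.

A rescaled superkernel qualifies for every $\alpha$. A nonnegative example, with $\ell=1$, is the normalized square of an even Schwartz function with spectrum in $[-1/2,1/2]$.

### 2.3. The signal

For $\alpha\in(0,\infty)^d$, put $m_j=\lceil\alpha_j\rceil-1$. The class $\mathcal N_p(\alpha,L)$ consists of the densities $f$ on $\mathbb R^d$ that vanish outside $Q$ and satisfy, for all $j$, $m\le m_j$ and $u\in\mathbb R$,
$$\|\partial_j^mf\|_{L^p(\mathbb R^d)}\le L,\qquad \|\partial_j^{m_j}f(\cdot+u\mathbf e_j)-\partial_j^{m_j}f\|_{L^p(\mathbb R^d)}\le L|u|^{\alpha_j-m_j}.$$
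We assume that $L$ exceeds a constant depending on $\alpha$ and $d$. Given the projection exponent $q$, put $\bar q=\max(q,2)$. The signal class $\mathcal P$ is any one of the following.

**(N1)** $\mathcal N_p(\alpha,L)$ with $p\ge\bar q$.

**(N2)** $\mathcal N_1(\alpha,L)$ with all $\alpha_j<1$, provided $K\ge0$.

**(N3)** All probability measures on $Q$, provided $K\ge0$. Here we set $\alpha=0$.

## 3. The minimum-distance estimators

Let $H_j$ be the primitive, vanishing at $-\infty$, of the function with Fourier transform $\varphi_K(h_jt)/\varphi_j(t)$. The integrated kernel estimator and its mean are
$$\widehat F_h(x)=\frac1n\sum_{i=1}^n\prod_{j=1}^dH_j(x_j-Y_{ij}),\qquad \bar F:=\mathsf E\widehat F_h=K_h*F,$$
where $K_h(x)=\prod_jh_j^{-1}K(x_j/h_j)$.

Let $\mathfrak F$ be the set of distribution functions, restricted to $Q$. Moving each point to its nearest point of $Q$ shows that every $G\in\mathfrak F$ agrees a.e. with the distribution function of a law on $Q$. The set $\mathfrak F$ is convex and compact in $L^q(Q)$. For $1\le q<\infty$, let
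$$\widehat F_h^{(q)}\in\operatorname*{arg\,min}_{G\in\mathfrak F}\|G-\widehat F_h\|_q$$
be any measurable minimizer. For $q=1$ we allow a tolerance $\varrho_n=O(n^{-1/2})$, as in Scricciolo (2026). For $q>1$ we set $\varrho_n=0$.

We take $h_j=n^{-a_j}$ with fixed $a_j>0$. Let $k=4$ if $q=2$ and $k=3$ otherwise, and define
$$v=\prod_jh_j,\qquad B=\max_jh_j^{\alpha_j+1},\qquad \sigma=n^{-1/2}\prod_jh_j^{1/2-\beta_j},$$
$$\delta=\min\bigl\{1,\ \sigma,\ (\sigma^2v^{k-2})^{1/k}\bigr\}.\tag{2}$$
Here $B$ and $\sigma$ are the orders of the bias and the standard deviation of $\widehat F_h$. If $\sigma\le v$, then $\delta=\sigma$. If $\sigma>v$, then $v\ll\delta\ll\sigma$.

We call $h$ *admissible* if $\sum_ja_j<1$ when $q=2$, and if $\sum_ja_j<1/2$ when $q\ne2$. Since $\beta_j\ge2$, every $h$ for which (2) tends to zero is admissible. From now on, the assumptions of Section 2 are in force and $h$ is admissible.

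## 4. Risk upper bound

The projection reduces the stochastic error from $\sigma$ to $\delta$.

**Proposition 4.1 (Stochastic error).** *For any signal law on $Q$, let $b=\inf_{G\in\mathfrak F}\|G-\bar F\|_{\bar q}$. Then*
$$\mathsf E\|\widehat F_h^{(q)}-\bar F\|_1\preceq\delta+b.$$

The bias has the order stated in Proposition 4.1 of Scricciolo (2026). We prove the version needed on the cube.

**Proposition 4.2 (Bias).** *Uniformly over $\mathcal P$, we have $\|\bar F-F\|_1+b\lesssim B$.*

## 5. Matching lower bounds

Fix a $C^\infty$ density $f_0$ that is supported in $Q$ and positive on $Q_0$, and let $F_0$ be its distribution function. The stochastic error is already attained at this single smooth law.

**Proposition 5.1 (Lower bound on the stochastic error).** *If $B\le\delta$, then under $F_0$*
$$\mathsf E\|\widehat F_h^{(q)}-F_0\|_1\succeq\delta.$$

A nonlinear estimator could conceivably undo the smoothing bias. In the worst case, these estimators do not.

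**Proposition 5.2 (Persistence of the bias).** *If $B>\delta$, then $\sup_{\mathcal P}\mathsf E\|\widehat F_h^{(q)}-F\|_1\gtrsim B$.*

These propositions give the main result.

**Theorem 5.3 (Risk at every admissible bandwidth).** *Under the assumptions of Section 2, for every $q\in[1,\infty)$ and every admissible $h$,*
$$\sup_{\mathcal P}\mathsf E\|\widehat F_h^{(q)}-F\|_1\approx B+\begin{cases}\min\{1,\ \sigma,\ (\sigma^2v)^{1/3}\},&q\ne2,\\ \min\{1,\ \sigma,\ (\sigma v)^{1/2}\},&q=2.\end{cases}$$
*Without projection, $\sup_{\mathcal P}\mathsf E\|\widehat F_h-F\|_1\asymp B+\sigma$.*

## 6. Structure of the rate exponent

**Corollary 6.1 (Best attainable rate).** *Over admissible bandwidths, the best rate exponent of $\widehat F_h^{(q)}$ on $\mathcal P$ is*
$$\begin{cases}r_2,&S\le1,\\ r_3,&S>1,\ q\ne2,\\ r_4,&S>1,\ q=2.\end{cases}$$
*If $r$ denotes this exponent, it is attained at $a_j=r/(\alpha_j+1)$.*

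*Proof.* Let $r>0$ and $k\in\{2,3,4\}$, where $k=2$ corresponds to the term $\sigma$. We have $B\le n^{-r}$ if and only if $a_j\ge r/(\alpha_j+1)$ for all $j$. We have $(\sigma^2v^{k-2})^{1/k}\le n^{-r}$ if and only if $kr+\sum_j(2\beta_j+1-k)a_j\le1$. Since $2\beta_j+1-k>0$, the two conditions are compatible exactly when $r\le r_k$.

At $a_j=r_k/(\alpha_j+1)$ we have $\sum_ja_j=r_kS<1/(5-k)$, which gives admissibility. Finally,
$$1/r_k=1/r_2-(k-2)(S-1).\qquad\square$$

The following heuristic explains the three regimes. The error $\xi=\widehat F_h-\bar F$ has size $\sigma$ and varies on cells of volume $v$. If $\sigma\ll v$, the density estimator is already positive where $f$ is bounded below, so the constraint has little effect.

If $\sigma\gg v$, the projection averages $|\xi|^{q-1}\operatorname{sign}\xi$ over many cells. For $q=2$ it averages $\xi$ itself, which oscillates and cancels almost completely. For $q\ne2$ the nonlinearity destroys this cancellation, and the cells act like $1/v$ independent observations. In the proof, the difference appears in a third Hermite coefficient: for a standard normal $Z$,
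$$\mathsf E\bigl[|Z|^{q-1}\operatorname{sign}(Z)\,(Z^3-3Z)\bigr]=(q-2)\,\mathsf E|Z|^q.\tag{3}$$

### 6.1. Example

For Laplace noise, a nonnegative kernel and arbitrary laws on $Q$, the best rates are as follows.

| Estimator | General $d$ | $d=1$ | $d=2$ | $d=10$ |
|---|---|---|---|---|
| No projection | $n^{-1/(3d+2)}$ | $n^{-1/5}$ | $n^{-1/8}$ | $n^{-1/32}$ |
| $q\ne2$ | $n^{-1/(2d+3)}$ | $n^{-1/5}$ | $n^{-1/7}$ | $n^{-1/23}$ |
| $q=2$ | $n^{-1/(d+4)}$ | $n^{-1/5}$ | $n^{-1/6}$ | $n^{-1/14}$ |

At the optimal bandwidth, $\sigma^2=n^{(d-3)/(2d+3)}$ for $q\ne2$ and $\sigma^2=n^{(2d-4)/(d+4)}$ for $q=2$. For $d\ge4$ it is therefore best to project a preliminary estimator whose own risk diverges.

### 6.2. Scope

Our lower bounds concern the estimators $\widehat F_h^{(q)}$, and we do not claim that $n^{-r_4}$ is minimax. We have not treated $\beta_j<2$, noise densities with zeros, inadmissible or data-driven bandwidths, or the classes $\mathcal N_1$ with some $\alpha_j\ge1$.

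## Supplement

### S1. Kernel estimates and Gaussian approximation

Besides standard inequalities, we use three published results.

**(F1)** (Zaitsev, 1987; see (1.1) in Berthet and Mason, 2006.) Take a sum of independent centred vectors in $\mathbb R^m$ with norms at most $b$, and let $u>0$. The sum can be coupled with a centred Gaussian vector of the same covariance so that they differ by more than $u$ with probability at most $C_me^{-c_mu/b}$. By weak limits, the same holds for centred compound Poisson vectors with bounded jumps.

**(F2)** (Chen, Dafnis and Paouris, 2015, Theorem 1(i).) Suppose that the correlation matrix of a centred Gaussian vector $(Z_i)$ has all eigenvalues at most $\Lambda$. Then, for measurable $g_i\ge0$,
$$\mathsf E\prod_ig_i(Z_i)\le\prod_i\bigl(\mathsf Eg_i(Z_i)^\Lambda\bigr)^{1/\Lambda}.$$

**(F3)** Let $Tg(y)=\int_{\{x\in Q:\,x\ge y\}}g(x)\,dx$. For $0<\epsilon\le1$, the logarithm of the $\epsilon$-covering number is at most $C\epsilon^{-1}\log^C(e/\epsilon)$ for each of two sets: $\mathfrak F$ in $L^2(Q)$ (Blei, Gao and Li, 2007), and the image under $T$ of the unit ball of $L^2(Q)$ in the supremum norm (Dunker, Kühn, Lifshits and Linde, 1999). Composing the two coverings gives the same bound for $T\mathfrak F$ in the supremum norm at radius $\epsilon^2$.

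If $G$ is the distribution function of a finite signed measure $\nu$ on $Q$, Fubini's theorem gives
$$\int_QgG=\int Tg\,d\nu.\tag{S.1}$$

In the next lemma we fix a coordinate and drop its index. Put
$$\Gamma(x,z)=\int_x^1H(u-z)\,du,\qquad\langle u\rangle=1+|u|/h,\qquad w(x,z)=h+\langle x-z\rangle^{-1}+\langle1-z\rangle^{-1}.$$

**Lemma S1.1.** *The following hold for $x,y\in[0,1]$.*

*(i) For all $m\ge0$ and $z\in\mathbb R$, $h^m|H^{(m)}(x-z)|\lesssim h^{-\beta}w(x,z)$ and $h^m|\partial_z^m\Gamma(x,z)|\lesssim h^{1-\beta}w(x,z)$.*

*(ii) For probability densities $g\lesssim1$, $\int|H(x-z)H(y-z)|g(z)\,dz\lesssim h^{1-2\beta}\langle x-y\rangle^{-2}$.*

*(iii) Let $C^0(x,y)=\int_{-1}^2H(x-z)H(y-z)\,dz$. Then $C^0(x,x)\gtrsim h^{1-2\beta}$. If $x$ lies in the middle half of an interval $I\subset[0,1]$ with $|I|\gg h$, then $\int_IC^0(x,y)^3\,dy\gtrsim h^{4-6\beta}$.*

*(iv) For $x\in[1/4,3/4]$, $\int_{1/8}^{7/8}\Gamma(x,z)^2\,dz\gtrsim h^{3-2\beta}$.*

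*Proof.* Write $H(u)=\int_{-\infty}^{u/h}K+D(u)$, so that
$$\varphi_D(t)=\varphi_K(ht)\,\frac{1/\varphi(t)-1}{-it}.$$
This function vanishes for $|t|>1/h$, and $|\varphi_D^{(m)}(t)|\lesssim(1+|t|)^{\beta-1-m}$. Split it by a smooth dyadic partition of unity. By integration by parts, the piece with $1+|t|\asymp2^i$ contributes $O(2^{i(\beta+m)}(1+2^i|u|)^{-\beta-m-1})$ to $D^{(m)}(u)$. Summing over $2^i\lesssim1/h$ gives
$$|D^{(m)}(u)|\lesssim(h+|u|)^{-\beta-m}\le h^{-\beta-m}\langle u\rangle^{-2}.\tag{S.2}$$
Since $\varphi_K(0)=1$, there is also $c_0>0$ such that
$$|\varphi_D(t)|\gtrsim h^{1-\beta}\qquad\text{for }c_0\le h|t|\le4c_0.\tag{S.3}$$

We have $\int D=\varphi_D(0)=O(1)$, so (S.2) yields $|\int_{-\infty}^uD|\lesssim1+h^{1-\beta}\langle u\rangle^{-1}$. Together with (S.2) and $\partial_z\Gamma=H(x-z)-H(1-z)$, this proves (i).

The integral in (ii) is $O(h^{1-\beta}+h^{1-2\beta}\langle x-y\rangle^{-2})$. The second term dominates because $h^\beta\lesssim\langle x-y\rangle^{-2}$.

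For (iii), let $\rho(u)=\int D(u+z)D(z)\,dz$. Then $C^0(x,y)=\rho(x-y)+O(h^{1-\beta})$. By Plancherel's theorem and (S.3), $\rho(0)\gtrsim h^{1-2\beta}$ and
$$\int\rho^3=(2\pi)^{-2}\iint|\varphi_D(t)\varphi_D(t')\varphi_D(t+t')|^2\,dt\,dt'\gtrsim h^{4-6\beta}.$$
Both $C^0(x,y)$ and $\rho(x-y)$ are $O(h^{1-2\beta}\langle x-y\rangle^{-2})$. Hence $\int_IC^0(x,y)^3dy$ differs from $\int\rho^3$ by $o(h^{4-6\beta})$.

For (iv), note that $\sup|D|\ge\rho(0)/\int|D|\gtrsim h^{-\beta}$. By (S.2), $|D|\gtrsim h^{-\beta}$ on an interval of length $\asymp h$ within $O(h)$ of the origin. Thus $|\partial_z\Gamma(x,z)|\gtrsim h^{-\beta}$ on a subinterval of $[1/8,7/8]$ of length $\asymp h$, which implies (iv). $\square$

Let $P$ be the law of $Y_1$. Its density is bounded, and bounded below on $[-1,2]^d$, uniformly over signal laws on $Q$. Let $W$ be Gaussian white noise with control measure $P$, and put
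$$\xi=\widehat F_h-\bar F,\qquad\zeta(x)=n^{-1/2}\int\prod_jH_j(x_j-z_j)\,W(dz),\qquad\tau=\sigma v.$$
Given $X_1$, the coordinates of $Y_1$ are independent with bounded densities. So the covariance $C$ of $\zeta$ satisfies
$$C(x,x)\asymp\sigma^2,\qquad|C(x,y)|\lesssim\sigma^2\prod_j(1+|x_j-y_j|/h_j)^{-2}.\tag{S.4}$$
For the same reason, $\int\prod_jw_j(x_j,z_j)^2\,P(dz)\lesssim v$.

These fields and their derivatives have, w.o.p., Lipschitz constants bounded by a power of $n$. Pointwise tail bounds therefore extend to $Q$ by a union bound over a grid of polynomial size. Since $nv\gg1$, Bernstein's inequality gives, w.o.p.,
$$\|\xi\|_\infty\le\sigma\log n,\qquad\|T\xi\|_\infty\le\tau\log n,\qquad\|\partial\xi\|_\infty\le(\sigma/v)\log n.\tag{S.5}$$
Here $\partial$ is any derivative of order at most one in each variable. Every variable whose expectation we take has second moment bounded by a power of $n$. Exceptional events thus contribute negligibly, and we omit their contribution.

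**Lemma S1.2.** *The sample and $W$ can be coupled so that, w.o.p., $\|\xi-\zeta\|_\infty\ll\sigma$ and $\|T\xi-T\zeta\|_\infty\ll\tau$. If $\sum_ja_j<1/2$, then w.o.p. $\|\xi-\zeta\|_\infty\le\eta$ for a deterministic $\eta\ll\sigma\sqrt v$.*

*Proof.* Let $\kappa_x(z)$ be either $\prod_jH_j(x_j-z_j)$ or $\prod_j\Gamma_j(x_j,z_j)$. Correspondingly, let $A=\prod_jh_j^{-\beta_j}\ge v^{-2}$ or $A=\prod_jh_j^{1-\beta_j}\ge v^{-1}$. Then $|\kappa_x|\lesssim A$, $P\kappa_x^2\lesssim A^2v$ and $|P\kappa_x|\lesssim1$. Also, $A\sqrt{v/n}$ equals $\sigma$ or $\tau$.

Extend the sample to an infinite sequence, take an independent $N\sim\mathrm{Poisson}(n)$, and let $\Pi=\sum_{i\le N}\delta_{Y_i}-nP$. W.o.p. $|N-n|\le\sqrt n\log n$. Bernstein's inequality, conditionally on $N$, then gives
$$\sup_x\Bigl|\sum_{i\le n}(\kappa_x(Y_i)-P\kappa_x)-\Pi\kappa_x\Bigr|\preceq An^{1/4}\sqrt v+A+\sqrt n.$$

Fix a small $\epsilon>0$ and an integer $m\ge2/\epsilon$. Partition $[-n^\epsilon,n^\epsilon]^d$ into boxes $U$ with centres $z_U$ and sides $\asymp n^{-\epsilon}h_j$. Let $\pi_U$ be the vector of monomials of degree less than $m$ in the variables $(z_j-z_{U,j})/h_j$, multiplied by $\mathbf 1_U$.

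The vectors $\Pi\pi_U$ are independent, centred and compound Poisson, with bounded jumps and fixed dimension. By (F1) and gluing, we can arrange that $|\Pi\pi_U-\sqrt n\,W\pi_U|\le\log^2n$ for all $U$, w.o.p.

Let $\tilde\kappa_x$ be the Taylor polynomial of $\kappa_x$ of degree $m-1$ on each box, and zero outside the boxes. Lemma S1.1(i) gives
$$|(\Pi-\sqrt n\,W)\tilde\kappa_x|\preceq A\sum_U\prod_jw_j(x_j,z_{U,j})\lesssim An^{2d\epsilon}.$$
The remainder $\kappa_x-\tilde\kappa_x$ is $O(An^{-2})$ on the boxes. Outside them it is $O(A)$, on a set whose $P$-measure is smaller than every power of $1/n$. Its integrals against $\Pi$ and $\sqrt n\,W$ are thus at most $A$, w.o.p.

Dividing the total error by $A\sqrt{nv}$, we find a relative error
$$\preceq n^{-1/4}+n^{2d\epsilon}(nv)^{-1/2}+(A\sqrt v)^{-1}.$$
For small $\epsilon$ this is $\ll1$. If $v\gg n^{-1/2}$ and $A\ge v^{-2}$, it is $\ll\sqrt v$. $\square$

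Say that a variable $V$ is *$b$-subgaussian* if $\mathsf Ee^{\lambda(V-\mathsf EV)}\le e^{\lambda^2b^2}$ for all real $\lambda$.

**Lemma S1.3.** *Let $\phi$ and $b$ be bounded and measurable. If $\phi(x,\zeta(x))$ is $b(x)$-subgaussian for each $x\in Q$, then $\int_Q\phi(x,\zeta(x))\,dx$ is $C\sqrt v\,\|b\|_2$-subgaussian.*

*Proof.* Assume that the variables are centred. Draw $x_1,x_2,\dots$ uniformly on $Q$, independently of each other and of $\zeta$. By (S.4) and the uniform law of large numbers, almost surely the correlation matrix of $(\zeta(x_i))_{i\le N}$ has absolute row sums at most $\Lambda=CNv$ for all large $N$. Conditionally on the points, (F2) gives
$$\mathsf E\exp\Bigl(\frac\lambda N\sum_{i\le N}\phi(x_i,\zeta(x_i))\Bigr)\le\exp\Bigl(\frac{Cv\lambda^2}N\sum_{i\le N}b(x_i)^2\Bigr).$$
Let $N\to\infty$ and use the law of large numbers and bounded convergence. $\square$

### S2. Proofs for the upper bound

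Let $\mathcal G=\mathfrak F-\bar F$ and $\hat g=\widehat F_h^{(q)}-\bar F$. Put $\psi(u)=q|u/\sigma|^{q-1}\operatorname{sign}u$ and
$$\Phi(g)=\sigma^{1-q}\bigl(\|\xi-g\|_q^q-\|\xi\|_q^q\bigr)=\int_Q\int_0^{g(x)}\psi(u-\xi(x))\,du\,dx.$$
The definition of the estimator and the monotonicity of $\psi$ give
$$-\int_Q\hat g\,\psi(\xi)\le\Phi(\hat g)\le\Phi(g)+\varrho_n\qquad\text{for all }g\in\mathcal G.\tag{S.6}$$

Let $\psi_*$ be $\psi$ with its argument clipped to $[-2\sigma\log n,2\sigma\log n]$. It is odd and nondecreasing, and $|\psi_*|\preceq1$. The function $m_x(u)=\mathsf E\psi_*(u-\zeta(x))$ is odd. Its derivative is the convolution of the density of $\zeta(x)$ with the measure $d\psi_*$. By (S.4), therefore,
$$0\le m_x'\preceq1/\sigma,\qquad m_x(u)\gtrsim\min(u/\sigma,1)\quad(u\ge0).\tag{S.7}$$

**Proof of Proposition 4.1.** Choose $g_0\in\mathcal G$ with $\|g_0\|_{\bar q}=b$. We always have $\|\hat g\|_1\lesssim1$. The triangle inequality gives $\|\hat g\|_1\le2\|\xi\|_q+b+\varrho_n$, which has mean $\preceq\sigma+b$. It remains to treat the case
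$$\sigma>v,\qquad b\le\sigma,\qquad\delta^k=\sigma^2v^{k-2}\le1.$$

For $q=2$, (S.1) and (S.5) give, w.o.p.,
$$\|\hat g\|_2^2\le b^2+2\int_Q\xi(\hat g-g_0)\le b^2+4\|T\xi\|_\infty\preceq b^2+\delta^2.$$

Now let $q\ne2$. By (S.5) and Lemma S1.2, w.o.p. every $g$ satisfies
$$\Phi(g)\ge\Phi_*(g):=\int_Q\int_0^{g(x)}\psi_*\bigl(u-\zeta(x)-\eta\operatorname{sign}u\bigr)\,du\,dx.$$
Put $J(g)=\int_Q\min(g^2,\sigma|g|)$, and note that
$$\|g\|_1\le\sqrt{J(g)}+J(g)/\sigma.\tag{S.8}$$
By (S.7),
$$\sigma\,\mathsf E\Phi_*(g)\ge cJ(g)-(\log n)^C\eta\|g\|_1.\tag{S.9}$$

Let $\Delta=\Phi_*-\mathsf E\Phi_*$. The inner integral in $\Phi_*$ is Lipschitz in both $g(x)$ and $\zeta(x)$, with constants $\preceq1$, and it vanishes when $g(x)=0$. Hoeffding's lemma, Gaussian concentration and Lemma S1.3 give two bounds:

- $\Delta(g)-\Delta(g')$ is subgaussian with parameter $\preceq\sqrt v\,\|g-g'\|_2$;
- $\Delta(g)$ is subgaussian with parameter $\preceq\sqrt v\,\|\min(|g|,\sigma)\|_2$.

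By (F3), $\mathcal G$ has a $\delta$-net in $L^2$ with log-cardinality $\preceq1/\delta$. Let $g'$ be a net point nearest to $g$. Then $\|\min(|g'|,\sigma)\|_2\le\sqrt{J(g)}+\delta$. A union bound over the net and Dudley's entropy bound give, w.o.p. and for all $g\in\mathcal G$,
$$|\Delta(g')|\preceq\sqrt{v/\delta}\,\bigl(\sqrt{J(g)}+\delta\bigr),\qquad|\Delta(g)-\Delta(g')|\preceq\sqrt{v\delta}.$$
Since $\sigma\sqrt{v/\delta}=\delta$, it follows that $\sigma|\Delta(g)|\preceq\delta\sqrt{J(g)}+\delta^2$.

Combine this with (S.8) and (S.9), using $\eta\ll\sigma$ and $\eta\le\delta^{3/2}\le\delta$. W.o.p., for all $g\in\mathcal G$,
$$\tfrac c2J(g)\le\sigma\Phi(g)+(\log n)^C\delta^2.\tag{S.10}$$

Next, w.o.p. $\Phi(g_0)\le\int_Q|g_0|\,\psi(|g_0|+\eta-\zeta\operatorname{sign}g_0)$. For $u\ge0$ we have $\mathsf E\psi(u\pm\zeta(x))\lesssim u/\sigma+(u/\sigma)^{\bar q-1}$. As $b+\eta\le2\sigma$, this gives $\sigma\,\mathsf E\Phi(g_0)\le C(b+\delta)^2$. Also $\sigma\varrho_n\lesssim\sigma v\le\delta^2$.

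Thus (S.6) and (S.10) yield $\mathsf EJ(\hat g)\preceq(b+\delta)^2$. Since $b+\delta\le2\sigma$, (S.8) completes the proof. $\square$

**Proof of Proposition 4.2.** Let $f\in\mathcal N_p(\alpha,L)$, and let $F_j$ be its primitive in the $j$th variable. Write $*_j$ for convolution in that variable. Taylor's formula of order $\lceil\alpha_j\rceil\le\ell$ shows that $R_j=K_{h_j}*_jF_j-F_j$ has $L^p(\mathbb R^d)$-norm $O(h_j^{\alpha_j+1})$. Moreover,
$$|K_{h_j}*_jF-F|(x)\le\int_{[0,1]^{d-1}}|R_j(x_j,u_{-j})|\,du_{-j}.$$
The right side depends only on $x_j$, and its $L^p(\mathbb R)$-norm is $O(h_j^{\alpha_j+1})$. Convolution in another variable multiplies this bound by at most $\int|K|$. Telescoping over the coordinates gives $\|\bar F-F\|_p\lesssim B$, which settles (N1).

If $K\ge0$, then $\bar F\in\mathfrak F$ and $b=0$. This settles (N2). For (N3), use in addition $\|F(\cdot-u)-F\|_1\le\sum_j|u_j|$. $\square$

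### S3. Proofs for the lower bounds

Fix a smooth function $\chi$, not identically zero, with $0\le\chi\le1$ and support in $Q_0$. Since $F_0$ is smooth and $\ell>\max_j\alpha_j$,
$$\|F_0-\bar F_0\|_\infty\lesssim\max_jh_j^{\ell+1}\ll B.\tag{S.11}$$

Choose $m$ with $2^m\asymp n^2$. Let $\mathcal E$ be the orthonormal tensor-product Haar basis of the functions that are constant on dyadic subcubes of $Q$ of side $2^{-m}$.

**Lemma S3.1.** *For $g\in\mathcal G$ and bounded $R$,*
$$\Bigl|\int_QgR\Bigr|\preceq\|g\|_1^{1/2}\max_{e\in\mathcal E}\Bigl|\int_QeR\Bigr|+n^{-2}\|R\|_\infty.$$

*Proof.* The function $g$ is a.e. the distribution function of a signed measure on $Q$ with total variation $O(1)$. It differs from its projection on the span of $\mathcal E$ by $O(2^{-m})$ in $L^1$, since this holds for the indicator of each orthant.

Split $\mathcal E$ into $(m+1)^d$ levels according to the scale in each coordinate, counting the constant function as a separate scale. The $N$ functions of a level are supported on boxes that tile $Q$. They satisfy $\sum|e|\le N^{1/2}$ and $\sum|Te|\le N^{-1/2}$. By (S.1), the sum over a level obeys
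$$\sum\Bigl|\int_Qge\Bigr|\lesssim\min\bigl(N^{1/2}\|g\|_1,\ N^{-1/2}\bigr)\le\|g\|_1^{1/2}.$$
Now sum over the levels. $\square$

**Proof of Proposition 5.1.** Let $g_0=F_0-\bar F_0$. By (S.11), $\|g_0\|_\infty\ll\delta$. It is therefore equivalent to prove $\mathsf E\|\hat g\|_1\succeq\delta$. We distinguish three cases.

**Case 1: $\sigma\le v$.** Put $\lambda=(\log n)^{-2}$. By (S.5), w.o.p. the function $\partial_1\cdots\partial_d(\lambda\chi\xi)$ is uniformly $o(1)$. Hence $F_0+\lambda\chi\xi\in\mathfrak F$. Since $(1-\lambda\chi)^q\le1-\lambda\chi$, w.o.p.
$$\Phi(g_0+\lambda\chi\xi)\le-\lambda\sigma^{1-q}\int_Q\chi|\xi|^q+(\log n)^C\|g_0\|_\infty.$$
Lemma S1.2 and (S.4) give $\mathsf E|\xi(x)|^q\gtrsim\sigma^q$. Also $\varrho_n\ll\sigma$, and $\|\psi(\xi)\|_\infty\preceq1$ w.o.p. Taking expectations in (S.6) gives $\mathsf E\|\hat g\|_1\succeq\sigma=\delta$.

**Case 2: $\sigma>v$ and $q\ne2$.** We show that functions with small $L^1$-norm cannot make $\Phi$ very negative, and then construct a competitor that does. Put $\omega_u(z)=\psi_*(z+u)-\psi_*(z-u)$ for $u\ge0$. By (S.7), $\mathsf E\omega_u(\zeta(x))\preceq u/\sigma$.

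*Step 1: the gain is limited by the norm.* W.o.p. $|\psi(\xi)-\psi_*(\zeta)|\le\omega_\eta(\zeta)$. For $e\in\mathcal E$, Lemma S1.3 shows that $\int e\,\psi_*(\zeta)$ and $\int|e|\,\omega_\eta(\zeta)$ are subgaussian with parameters $\preceq\sqrt v$. The first has mean zero, and the second has mean $\preceq\eta/\sigma\le\sqrt v$.

Hence $\max_{e\in\mathcal E}|\int e\,\psi(\xi)|\preceq\sqrt v$ w.o.p. By (S.6), Lemma S3.1 and Jensen's inequality,
$$-\mathsf E\Phi(\hat g)\preceq\bigl(v\,\mathsf E\|\hat g\|_1\bigr)^{1/2}+n^{-1}.\tag{S.12}$$

*Step 2: perturbations.* Let $t=\delta(\log n)^{-C_*}$, with $C_*>0$ chosen below. Define $\theta$ by $v^\theta=t$. Since $v\ll t<1$, the number $\theta$ is positive and bounded away from $1$. Split $Q_0$ into congruent boxes $I$, with $\lceil h_j^{-\theta}\rceil$ of them along axis $j$. Then $|I|\asymp t$, and the $j$th side of $I$ is $\gg h_j$.

Let $\phi_I\ge0$ be a rescaled copy of a fixed smooth bump, of height $c_1t$, supported in the product of the middle halves of the sides of $I$. Then $|\partial_1\cdots\partial_d\phi_I|\lesssim c_1$. For small $c_1$, we have $F_0+\sum_I\pm\phi_I\in\mathfrak F$ for every choice of signs.

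*Step 3: the third chaos.* Put $\Theta_I=\int\phi_I\psi_*(\zeta)$. We claim that
$$\mathsf E|\Theta_I|\succeq(vt^3)^{1/2}.\tag{S.13}$$
Let $\sigma_x^2=C(x,x)$. By (3), uniformly in $x$,
$$c(x):=\mathsf E\bigl[\psi_*(\sigma_xZ)(Z^3-3Z)\bigr]=(\sigma_x/\sigma)^{q-1}q(q-2)\,\mathsf E|Z|^q+o(1).$$
As $q\ne2$, this function has constant sign and $|c(x)|\asymp1$. Projecting $\Theta_I$ on the third Wiener chaos gives
$$\mathsf E\Theta_I^2\ge\frac1{6\sigma^6}\iint\tilde\phi(x)\tilde\phi(y)\,C(x,y)^3\,dx\,dy,$$
where $\tilde\phi(x)=|c(x)|(\sigma/\sigma_x)^3\phi_I(x)\asymp\phi_I(x)$.

Let $C_0(x,y)=c_2n^{-1}\prod_jC_j^0(x_j,y_j)$, where $c_2>0$ is a lower bound for the density of $P$ on $[-1,2]^d$. The kernels $C_0$ and $C-C_0$ are positive semidefinite. By the Schur product theorem, so are $C_0^3$ and
$$C^3-C_0^3=(C-C_0)(C^2+CC_0+C_0^2),$$
where products are pointwise.

Apply the Cauchy–Schwarz inequality for the kernel $C_0^3$ to $\tilde\phi$ and $\mathbf 1_I$. By Lemma S1.1(ii) and (iii),
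$$\iint\tilde\phi(x)\tilde\phi(y)\,C^3\ge\frac{\bigl(\int\tilde\phi(x)\int_IC_0(x,y)^3\,dy\,dx\bigr)^2}{\int_I\int_IC_0^3}\gtrsim\frac{(\sigma^6vt^2)^2}{\sigma^6vt}.$$
Thus $\mathsf E\Theta_I^2\gtrsim vt^3$. Lemma S1.3 gives $\mathsf E\Theta_I^4\preceq(vt^3)^2$. Now (S.13) follows from $\mathsf E|\Theta|\ge(\mathsf E\Theta^2)^{3/2}(\mathsf E\Theta^4)^{-1/2}$.

*Step 4: the competitor.* Let $g=g_0+\sum_I\operatorname{sign}(\Theta_I)\phi_I\in\mathcal G$. We may assume $|g|\le t$, and $t\le\sigma$. So, w.o.p.,
$$\Phi(g)\le-\int_Qg\,\psi_*(\zeta)+t\int_Q\omega_{t+\eta}(\zeta).$$
The term $\int g_0\psi_*(\zeta)$ has mean zero, and there are $\asymp1/t$ boxes. Hence, with an exponent $C$ that does not depend on $C_*$,
$$\mathsf E\Phi(g)\le-(\log n)^{-C}\sqrt{vt}+(\log n)^C\,t(t+\eta)/\sigma.$$
Since $\delta^3\le\sigma^2v$, we have $t^2/\sigma\le(\log n)^{-3C_*/2}\sqrt{vt}$. Also $t\eta/\sigma\ll\sqrt{vt}$ and $\varrho_n\lesssim v\ll\sqrt{vt}$.

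For large $C_*$, (S.6) gives $-\mathsf E\Phi(\hat g)\succeq\sqrt{vt}$. Comparison with (S.12) yields $\mathsf E\|\hat g\|_1\succeq t\approx\delta$.

**Case 3: $\sigma>v$ and $q=2$.** Here $\delta=\min(1,\sqrt\tau)$. We show that the fitted measure charges only $\preceq1/\delta$ small cells of $Q_0$.

*Step 1: the optimality condition.* Let $\hat\nu$ be a law on $Q$ with distribution function $\widehat F_h^{(2)}$, and put $M=T(\widehat F_h-\widehat F_h^{(2)})$. Apply the variational inequality for the $L^2$-projection to point masses. By (S.1), $M(y)\le\int M\,d\hat\nu$ for every $y\in Q$. So $\hat\nu$ is concentrated on the maximizers of $M$.

*Step 2: discretization.* Write $T\zeta=Z+Z'$, where $Z$ is the contribution of the white noise on $[1/8,7/8]^d$. The fields $Z$ and $Z'$ are independent.

Split $Q_0$ into congruent closed cells $U$ with centres $y_U$ and sides $\asymp h_j/\log^3n$, using a power of two along each axis. The number of cells is $\approx1/v$, and is at most $n$. By Lemma S1.1(i) and (iv), on $Q_0$ we have $\operatorname{Var}Z\asymp\tau^2$ and $\operatorname{Var}\partial_jZ\lesssim\tau^2/h_j^2$. So, w.o.p., $Z$ oscillates by at most $\gamma:=\tau/\log n$ on each cell.

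For $y\in[1/4,3/4]$ and $z\in[1/8,7/8]$ we have $w(y,z)\lesssim\langle y-z\rangle^{-1}$. The integral of this bound in $z$ is $\preceq h$, and its sum over the centres along one axis is $\preceq1$. Hence the correlation matrix of $(Z(y_U))_U$ has absolute row sums at most some $\Lambda$ with $1\le\Lambda\preceq1$.

By (F3), $T\mathfrak F$ has a $\gamma$-net $\mathcal M$ in the supremum norm such that
$$R:=\log|\mathcal M|+\log^2n\preceq1/\delta\ll1/v.$$

*Step 3: few cells are nearly maximal.* Condition on $Z'$ and fix $\Psi\in\mathcal M$. Put
$$V_U=Z(y_U)+\sup_U\,(Z'+T\bar F_0-\Psi).$$
There are more than $\Lambda R$ cells, so by continuity some level $u$ satisfies $\sum_U\mathsf P(V_U>u)=\Lambda R$. By (F2),
$$\mathsf P\bigl(\max_UV_U\le u\bigr)\le\prod_U\mathsf P(V_U\le u)^{1/\Lambda}\le e^{-R}.$$

Lowering a standard normal threshold $x\le\log n$ by $O(1/\log n)$ multiplies its tail probability by a bounded factor. For $x>\log n$, the new tail probability is at most $n^{-2}$. Therefore
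$$\sum_U\mathsf P(V_U>u-6\gamma)\lesssim\Lambda R.$$
Let $N_\Psi$ be the number of cells with $V_U>u-6\gamma$. By (F2) again,
$$\mathsf Ee^{N_\Psi/\Lambda}\le\prod_U\bigl(1+(e-1)\mathsf P(V_U>u-6\gamma)\bigr)^{1/\Lambda}\le e^{CR}.$$
So $N_\Psi\le N_0:=(C+1)\Lambda R$, except with probability at most $e^{-R}$.

Take a union bound over $\mathcal M$. W.o.p., for every $\Psi\in\mathcal M$, at most $N_0$ cells satisfy $V_U\ge\max_{U'}V_{U'}-6\gamma$.

Now choose $\Psi$ within $\gamma$ of $T\widehat F_h^{(2)}$. By Lemma S1.2 and Step 2, w.o.p. $|\sup_UM-V_U|\le3\gamma$ for all $U$. A cell containing a maximizer of $M$ therefore has $V_U\ge\max_{U'}V_{U'}-6\gamma$. By Step 1, $\hat\nu$ charges at most $N_0\preceq1/\delta$ cells.

*Step 4: empty boxes.* Group the cells into $N$ congruent boxes, where $N$ is a power of two with $2N_0\le N<4N_0$. This is possible because $N_0\ll1/v$. At least half of the boxes $I$ have $\hat\nu(I)=0$.

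For such a box, let $e_I$ be the product over the coordinates of the function equal to $-1$ on the left half of the side, $1$ on the right half, and $0$ elsewhere. Then $Te_I\ge0$ is supported in $I$ and has integral $4^{-d}|I|^2$. By (S.1),
$$\int_I|F_0-\widehat F_h^{(2)}|\ge\int e_I\,(F_0-\widehat F_h^{(2)})=\int(Te_I)f_0\gtrsim N^{-2}.$$
Summing over the empty boxes gives $\|F_0-\widehat F_h^{(2)}\|_1\gtrsim1/N\succeq\delta$, w.o.p. $\square$

**Proof of Proposition 5.2.** Choose $j$ with $B=h_j^{\alpha_j+1}$, and put
$$F_1(x)=F_0(x)+c_3B\,\chi(x)\cos(2x_j/h_j),\qquad f_1=\partial_1\cdots\partial_dF_1.$$
The difference $f_1-f_0$ is supported in $Q_0$ and has integral zero. Its $m$th derivative is $O(c_3h_j^{\alpha_j-m})$ in direction $j$, and $O(c_3)$ in any other direction. Since
$$\min\bigl(h_j^{\alpha_j-m_j},\ |u|h_j^{\alpha_j-m_j-1}\bigr)\le|u|^{\alpha_j-m_j},$$
the function $f_1$ is a density in $\mathcal P$ for small $c_3$. Also $\|F_1-F_0\|_1\gtrsim B$.

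The kernel $K_h$ has spectrum in $|t_j|\le1/h_j$, and the Fourier transform of $\chi$ decays rapidly. Hence $K_h*(F_1-F_0)$ is uniformly smaller than every power of $1/n$. By (S.11), $\|\bar F_1-F_0\|_\infty\ll B$.

Under $F_1$, Proposition 4.1 thus applies with $b\ll B$. As $\delta\ll B$, it gives $\mathsf E\|\widehat F_h^{(q)}-F_0\|_1\ll B$. Therefore $\mathsf E\|\widehat F_h^{(q)}-F_1\|_1\gtrsim B$. $\square$

**Proof of Theorem 5.3.** The first assertion combines Propositions 4.1, 4.2, 5.1 and 5.2.

For the second, (S.4) and Lemma S1.2 give $\mathsf E\|\xi\|_1\asymp\sigma$, and Proposition 4.2 then gives the upper bound. For the lower bound, Jensen's inequality and the triangle inequality give
$$\mathsf E\|\widehat F_h-F\|_1\ge\max\bigl\{\|\bar F-F\|_1,\ \tfrac12\mathsf E\|\xi\|_1\bigr\}.$$
Take $F=F_1$. Its construction does not use $B>\delta$, and it satisfies $\|\bar F_1-F_1\|_1\gtrsim B$. $\square$
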